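# Universality and hardness of solution stability for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a solution of a linear complementarity problem survives all small changes of the matrix and of the right-hand side. We prove that deciding this is hard for the universal theory of the reals. This holds even if the solution is unique, the matrix is nondegenerate, and the problem is solvable for every right-hand side. The proof gives a universality theorem: up to projection, the right-hand sides at which a nondegenerate Q-matrix loses solvability under perturbation can form the cone over any compact semialgebraic set defined over the rationals. It follows that, for infinitely many orders $n$, every description of stability by polynomial sign conditions has degree at least $2^{c\sqrt n}$. We also show that one decoupled trivial variable can destroy stability, and that stability under linear perturbations does not imply stability under homogeneous polyhedral ones.

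*Keywords:* Linear complementarity problem; Q-matrix; Stable solution; Polyhedral mapping; Universality; Existential theory of the reals

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks to

$$\text{find } x\ge 0:\quad Mx+q\ge 0,\quad \langle Mx+q,x\rangle=0. \tag{LCP}$$

We denote it by $\mathrm{LCP}(q,M)$ and its solution set by $\mathrm{SOL}(q,M)$. One writes $M\in\mathbf Q$ if there is a solution for every $q$, and $M\in\mathbf R_0$ if $\mathrm{SOL}(0,M)=\{0\}$. A matrix is *nondegenerate* if all its principal minors are nonzero; it then belongs to $\mathbf R_0$. See [1] for background. The following notion is due to Ha [2].

**Definition 1.** A solution $x^*$ of $\mathrm{LCP}(q^0,M^0)$ is *stable* if it has a neighborhood $O$ such that $\mathrm{SOL}(q,M)\cap O\ne\emptyset$ for all $(q,M)$ near $(q^0,M^0)$, and $\sup\{\|x-x^*\|:x\in \mathrm{SOL}(q,M)\cap O\}\to0$ as $(q,M)\to(q^0,M^0)$.

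Under a nonsingularity assumption, Gowda and Pang [3] showed that stability means that a certain Schur complement lies in $\operatorname{int}(\mathbf Q)\cap\mathbf R_0$. López [4] extended Definition 1 to homogeneous polyhedral multifunctions, and the same class is the hypothesis of his Corollary 33. One would therefore like a workable description of this class.

Regularity [4] and nonzero degree [5] are sufficient conditions. Kelly and Watson [6] found a nondegenerate Q-matrix of order four on the boundary of $\mathbf Q$; see also [7], and [8] for recent work in low dimensions. Recognizing P-matrices, $\mathbf R_0$-matrices or nondegenerate matrices is co-NP-complete [9,10], and interval versions of several classes are treated in [11]. All these conditions concern finitely many polyhedral cones built from $M$. In this paper we show that stability is of a different nature.

Our main object is the closed cone of *unstable right-hand sides*

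$$\mathcal U(M):=\{q:\ \exists\,(q^\nu,M^\nu)\to(q,M)\text{ with }\mathrm{SOL}(q^\nu,M^\nu)=\emptyset\}.$$

By homogeneity, $M\in\operatorname{int}(\mathbf Q)$ iff $\mathcal U(M)=\emptyset$. We prove the following, always within the class of nondegenerate Q-matrices.

- A linear image of $\mathcal U(M)$ can be the cone over any compact semialgebraic set defined over $\mathbb Q$ (Corollary 12).
- Deciding whether $0$ is a stable solution of $\mathrm{LCP}(0,M)$ is $\forall\mathbb R$-hard (Corollary 13).
- For infinitely many $n$, sign conditions describing $\operatorname{int}(\mathbf Q)$ need degree $2^{c\sqrt n}$ (Corollary 14).
- Stability can be lost by appending a trivial variable, or by allowing the polyhedral perturbations of [4] (Corollary 16).

The model for such statements is Mnëv's universality theorem [12], and our reduction starts from the problem ETR-INV of [13]. The difficulty here is that *every* entry of $(q,M)$ may be perturbed, on unrelated scales. No entry can be held fixed to transmit a value, and solvability must be controlled for all $q$. We handle this by following solution curves from infinity, in the manner of Lemke [14]. Any perturbation that destroys all solutions is forced to produce, in the limit, a rank-one matrix in a prescribed polyhedral cone.

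Section 2 contains the construction and Section 3 its asymptotic analysis. The main theorem is proved in Section 4 and applied in Section 5.

We use the following notation. The vector of ones is $e$, and $\|\cdot\|$ is the maximum norm or its operator norm. For a vector $z$, we write $z^+$ and $z^-$ for its positive and negative parts, and $|z|=z^++z^-$. For a set $\sigma$ we abbreviate $\sigma\cup\{i\}$ and $\sigma\setminus\{i\}$ to $\sigma+i$ and $\sigma-i$. The matrix $D_\sigma$ is diagonal, with ones on $\sigma$ and zeros elsewhere.

## 2. A family of homogeneous polyhedral mappings

Let $\mathcal G$ be a finite set of polynomials of degree at most two in $k\ge1$ variables, with integer coefficients. Its *size* $|\mathcal G|$ is $k$ plus the sum of the absolute values of all coefficients. Fix $0\le d\le k$. For $\theta\in[1,2]^d$ put

$$V_\theta:=\{\zeta\in[1,2]^k:\ g(\zeta)\ge0\ \ \forall g\in\mathcal G,\quad \zeta_j=\theta_j\ \ \forall j\le d\}.$$

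When $d=0$ we write $V$. The construction uses an integer $L$, chosen in Section 2.3, and $\eta:=2^{-L}$.

### 2.1. Linear inequalities

Take row labels $A=\{0,\dots,k,*,\diamond\}$, a disjoint set of column labels $B=\{0,\dots,k\}$, and further labels $\omega_0,\dots,\omega_L$. Let $J_0$ be the set of all these labels. Let $W(\theta)\in\mathbb R^{A\times B}$ have the entries $W_{*j}=\theta_j$ for $1\le j\le d$, and ones elsewhere.

For $r\in\mathbb R$, $c\in\mathbb R^{J_0}$ and $X\in\mathbb R^{A\times B}$, put $\delta:=X_{\diamond0}-X_{00}$ and consider the inequalities

$$0\le c_{\omega_0}\le3X_{00},\qquad 0\le c_{\omega_t}\le 3c_{\omega_{t-1}}\ (1\le t\le L),\qquad \pm r,\ \pm c_j\le 3c_{\omega_L}\ (j\in A\cup B), \tag{1}$$

$$X_{01}\le3X_{00},\qquad X_{\diamond1}-X_{01}\ge4\delta, \tag{2}$$

$$\Lambda(X)+\delta\ge0. \tag{3}$$

Here $\Lambda$ runs through the following linear forms:

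- $\pm(X_{j0}-X_{0j})$, $X_{0j}-X_{00}$ and $2X_{00}-X_{0j}$, for $1\le j\le k$;
- $\pm(X_{*j}-X_{jj})$, for $0\le j\le d$;
- for each $g\in\mathcal G$, the form obtained by replacing the monomials $1,\zeta_j,\zeta_i\zeta_j$ by $X_{00},X_{0j},X_{ij}$.

We shall apply these inequalities to data of the form

$$c_j=a_jp_j,\qquad X_{ij}=-\eta W_{ij}a_ip_j. \tag{4}$$

**Lemma 2.** (a) *Let $p>0$ and $W=W(\theta)$. If the data (4) satisfy (1)–(3), then either $(r,a)=0$, or $p_B$ is a positive multiple of $(1,\zeta)$ for some $\zeta\in V_\theta$.*

(b) *Let $\zeta\in V_\theta$, $p_B=(1,\zeta)$, and $p_j=1$ off $B$. There are a vector $a$, and matrices $W$ with entries in $[1,2]$ arbitrarily close to $W(\theta)$, such that (1)–(3) hold strictly with $r=-1$.*

**Proof.** (a): By (1), $X_{00}\ge0$, and $X_{00}=0$ forces $r=0$ and $c=0$, hence $a=0$. Otherwise scale $X$ so that $X_{00}=1$. Then $X_{ij}=W_{ij}\hat a_i\zeta_j$, where $\hat a_0=\zeta_0=1$ and $(\zeta_j)$ is a positive multiple of $p_B$.

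Two opposite forms in (3) give $\delta\ge0$. By (2), $\delta\zeta_1\ge4\delta$ and $\zeta_1\le3$, so $\delta=0$. Now (3) gives $\hat a_j=\zeta_j\in[1,2]$ for $1\le j\le k$, $\hat a_*=1$, $\theta_j\zeta_j=\zeta_j^2$ for $1\le j\le d$, and $g(\zeta)\ge0$.

(b): Put $\zeta_0=\zeta_*=\zeta_\diamond=1$. Let $a_i=-\zeta_i/\eta$ on $A$, $a_j=0$ on $B$, and $a_{\omega_t}=2^t$. For small $\tau>0$, change two entries of $W(\theta)$ to $W_{\diamond0}=1+\tau$ and $W_{\diamond1}=1+5\tau$. Then $X_{ij}=W_{ij}\zeta_i\zeta_j$, $\delta=\tau$, and every $\Lambda(X)\ge0$. All the inequalities are strict. □

### 2.2. Sign tests

We turn (1)–(3) into sign conditions on the function

$$f(\sigma):=r+\sum_{j\in\sigma}c_j+\sum_{i\in\sigma\cap A,\ j\in\sigma\cap B}X_{ij}. \tag{5}$$

Each of $r,c_j,X_{ij}$ is a signed sum of at most four values $f(P)$ with $P\subseteq J_0$. Each inequality can therefore be written as

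$$\sum_{t\in T^+}f(P_t)-\sum_{t\in T^-}f(P_t)\ge0,\qquad P_t\subseteq J_0. \tag{6}$$

We take $T^+,T^-$ to be disjoint nonempty sets of new labels, adding $f(\emptyset)$ to both sums if necessary, and we take one more new label $t_0$. To this inequality we attach

- the *red tests* $P_t+t$ for $t\in T^+$, and $T^-+t_0$;
- the *blue tests* $P_t+t$ for $t\in T^-$, and $T^++t_0$.

Different inequalities receive different new labels. Let $J$ consist of $J_0$ and all new labels. Formula (5) defines $f$ on the subsets of $J$ once $c$ is extended to $J$.

**Lemma 3.** (a) *If $f\ge0$ on red tests and $f\le0$ on blue tests, then (1)–(3) hold. If moreover $r$, $c_{J_0}$ and $X$ vanish, then $c=0$ on $J$.*

(b) *If (1)–(3) hold strictly, then $c$ extends to $J$ so that $f>0$ on red tests and $f<0$ on blue tests.*

**Proof.** Fix an inequality. The sum of $f$ over its red tests, minus the sum over its blue tests, equals the left-hand side of (6). This proves the first claim. If $r,c_{J_0},X$ vanish, that left-hand side is zero. Then $f$ vanishes on every test, which gives $c_t=0$ and then $c_{t_0}=0$.

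For (b), let $\lambda>0$ be the left-hand side of (6) divided by the number of its tests. Choose the $c_t$, and then $c_{t_0}$, so that $f=\lambda$ on the red tests and $f=-\lambda$ on the blue tests $P_t+t$. The identity gives $f(T^++t_0)=-\lambda$. □

### 2.3. Sheets and gates

Add two labels $\alpha,\beta$, and put $I:=J+\alpha+\beta$ and $m:=|I|$. Since $m=O(|\mathcal G|+L)$, we can fix $L$ so that

$$2^L\ge10^4m^4,\qquad m=O(|\mathcal G|).$$

Subsets of $I$ are called *sheets*.

- The *red* sheets are the red tests and $I-\beta$.
- The *blue* sheets are the blue tests, $\emptyset$, and the sets $\sigma+\beta$ with $\sigma$ red.

These sheets are *listed*, and there are at most $4m$ of them. Put $\chi(\sigma)=-1$ for blue sheets and $\chi(\sigma)=1$ for all others, listed or not. Since $J$ is not a test,

$$\chi(I)\ne\chi(I-i)\quad\forall i\in I,\qquad\qquad \chi(\emptyset)\ne\chi(\{\alpha\}). \tag{7}$$

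A *gate* $\gamma$ consists of a sheet $\sigma_\gamma$, a set $I_\gamma\subseteq I$, a number $o_\gamma\in\{-1,0,1\}$, and a function $\varphi_\gamma$ of one variable. A sheet *matches* $\gamma$ if it agrees with $\sigma_\gamma$ on $I_\gamma$. For $s\in\mathbb R^I$ put

$$w_\gamma(s):=\sum_{i\in I_\gamma\cap\sigma_\gamma}s_i^-+\sum_{i\in I_\gamma\setminus\sigma_\gamma}s_i^+ .$$

We use two kinds of gates.

- Each blue sheet $\sigma$ has a pair of *blue gates*, with $\sigma_\gamma=\sigma$, $o_\gamma=\pm1$ and $\varphi_\gamma(u)=4o_\gamma u$. Here $I_\gamma=I$ if $\beta\in\sigma$, and $I_\gamma=I-\beta$ otherwise.
- Order $I$ with $\beta$ last. For each listed $\sigma$ and each $i\in I$, form the gate with $\sigma_\gamma=\sigma\triangle\{i\}$, $I_\gamma=\{j:j\le i\}$, $o_\gamma=0$ and $\varphi_\gamma(u)=16|u|$. Keep it as a *penalty gate* if no listed sheet matches it.

The number $N$ of gates is at most $8m^2$. They have two properties.

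**(G1)** A red sheet matches no gate, and a blue sheet matches only its own pair. An unlisted sheet matches some penalty gate and at most one pair of blue gates.

**(G2)** No $w_\gamma$ involves $s_\beta^+$.

Both use the fact that a listed sheet containing $\beta$ becomes red when $\beta$ is removed. To find a penalty gate for an unlisted sheet, take a listed sheet that agrees with it on a longest initial segment, and let $i$ be the first disagreement.

### 2.4. The mapping

For $W\in[1,2]^{A\times B}$ define $C\in\mathbb R^{I\times I}$ by

$$C_{\alpha j}=\eta,\quad C_{j\alpha}=-\eta\quad(j\ne\alpha),\qquad C_{ij}=-\eta W_{ij}\quad(i\in A,\ j\in B),$$

with zeros elsewhere. Then $\|C\|\le2m\eta$. For $\sigma\subseteq J$ and the data (4), direct substitution gives

$$r+\langle a,D_\sigma(\mathrm{Id}-CD_\sigma)^{-1}p\rangle=f(\sigma). \tag{8}$$

Put $\kappa:=1/(400mN)$ and $n:=m+N+2$. For $z=(s,h,y,u)\in\mathbb R^I\times\mathbb R^N\times\mathbb R\times\mathbb R$, let $H:=\sum_\gamma h_\gamma^+$. Define $F=(F_1,F_2,F_3,F_4)$ by

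$$\begin{aligned}
F_1&=|s|-Cs^+-|u|e,\\
F_{2,\gamma}&=h_\gamma-s_\beta^+-\varphi_\gamma(u)+40\,w_\gamma(s),\\
F_3&=y-u-2\kappa\textstyle\sum_\gamma o_\gamma h_\gamma^+,\\
F_4&=(1+\kappa/2)|u|-|y|+\kappa H.
\end{aligned}$$

This mapping is linear in $Z=(z^+,z^-)$, say $F(z)=K_+z^++K_-z^-$. The matrix $K_+$ is affine in $W$, and $K_-$ does not depend on $W$.

**Lemma 4.** *Any matrix whose $i$-th column is, for every $i$, the $i$-th column of $K_+$ or of $K_-$ is nonsingular.*

**Proof.** Suppose $K_+z^++K_-z^-=0$, where now $z^\pm$ are real vectors of any sign with $z_i^+z_i^-=0$. We keep the notation $z=z^+-z^-$ and $|z|=z^++z^-$. If $|u|=0$, the first three blocks give successively $s=0$, $h=0$ and $y=0$.

Otherwise scale so that $|u|=1$; then $u=\pm1$. The first block gives $\||s|-e\|\le4m\eta$. So each $h_\gamma$ is within $200m^2\eta$ of an integer and has modulus at most $90m$. Also $h_\gamma^+\in\{0,h_\gamma\}$, and $|y|=\iota y$ for some $\iota=\pm1$. Hence

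$$F_4=1-\iota u+\kappa\left(\tfrac12+R\right),\qquad R:=\sum_\gamma(1-2\iota o_\gamma)h_\gamma^+ .$$

Here $\kappa R\in(-1,1)$, and $R$ is within $600Nm^2\eta<\frac12$ of an integer. Thus $F_4\ne0$ for both values of $\iota u$, a contradiction. □

For $W=W(\theta)$ we define

$$M(\theta):=-K_-^{-1}K_+ .$$

This matrix is affine in $\theta$, and it is nondegenerate by Lemma 4. Through $x=z^+$, the equation $F(z)=K_-q$ is equivalent to $\mathrm{LCP}(q,M(\theta))$. The same conversion applies to all pairs of matrices near $(K_+,K_-)$. Consequently,

$$K_-\,\mathcal U(M(\theta))=\{\lim v^\nu:\ E^\nu\to0,\ \text{ and } F(z)+E^\nu Z=v^\nu\text{ has no solution}\}, \tag{9}$$

where the $E^\nu$ are $n\times2n$ matrices.

## 3. Asymptotic analysis

We study the perturbed equation

$$F(z)+EZ=v=(p,b,v_3,v_4),\qquad \|E\|\le\varepsilon, \tag{10}$$

for small $\varepsilon\ge0$. The constants in $O(\cdot)$, and the small positive constants denoted by $\mu$, may depend on $F$. They do not depend on $E$, $v$ or $u$.

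Fix a sheet $\sigma$ and substitute $s^+=D_\sigma\xi$ and $s^-=(\mathrm{Id}-D_\sigma)\xi$, where $\xi\in\mathbb R^I$ may have any sign. For fixed $u$, the triangular mapping $(\xi,h,y)\mapsto(F_1,F_2,F_3)$ is a bijection with Lipschitz inverse, uniformly in $u$. By the contraction principle this remains true after the perturbation.

The first three blocks of (10) therefore define a unique $O(1)$-Lipschitz curve $Z_\sigma(u)$, $u\in\mathbb R$. We denote its components by $\xi_\sigma,h_\sigma,y_\sigma$, and the value of $H$ on it by $H_\sigma$. Let $\Theta_\sigma(u)$ be the left-hand side minus the right-hand side of the last equation of (10) along this curve. Then

$$\text{(10) is solvable}\iff \exists\,\sigma,u:\quad \xi_\sigma(u)\ge0,\quad \Theta_\sigma(u)=0 .$$

We begin with a right-hand side for which the curves can be computed.

**Lemma 5.** *Let $E=0$ and $p\in[1,2]^I$. There is $b$, depending continuously on $W$, such that for $v=(p,b,0,0)$ and all $\sigma,i,u$,*

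$$\tfrac12(1+|u|)\le\xi_{\sigma,i}(u)\le3(1+|u|),\qquad \chi(\sigma)\Theta_\sigma(u)\ge\tfrac\kappa2|u|.$$

*If $\sigma$ is unlisted, then $\Theta_\sigma(u)\ge\kappa+\frac\kappa2|u|$.*

**Proof.** The first bounds follow from $\xi_\sigma(u)=(\mathrm{Id}-CD_\sigma)^{-1}(p+|u|e)$. Put $b_\gamma=1$ for penalty gates. For the two gates of a blue sheet $\sigma$, let $b_\gamma$ be minus the value of $s_\beta^+$ at $Z_\sigma(0)$.

If $\sigma$ does not match $\gamma$, then

$$h_\gamma\le1+3(1+|u|)+16|u|-20(1+|u|)<0.$$

If it does, then $w_\gamma=0$. We now apply (G1).

On a red sheet, $H=0$ and $y=u$, so $\Theta_\sigma=\kappa|u|/2$.

On a blue sheet, its two gates have the values $\lambda|u|\pm4u$ for some $\lambda\in[0,2]$. So $H=(4+\lambda)|u|$ and $|y|=|u|+2\kappa H$. This gives $\Theta_\sigma\le-3\kappa|u|$.

On an unlisted sheet, the values of the matching blue gates, if any, differ by $8u$. Hence $|y|\le|u|+16\kappa|u|$. A penalty gate gives $H\ge1+16|u|$, and the last claim follows. □

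We return to arbitrary $E$ and $v$. Call $\sigma$ *admissible* if $\xi_\sigma(0)\ge0$.

**Lemma 6.** *For small $\varepsilon$ the following hold.*

(a) *On each half-line, every $\xi_{\sigma,i}$ increases with $|u|$ at a rate between $\frac12$ and $2$. The function $\kappa H_\sigma$ is $\frac14$-Lipschitz, and $y_\sigma$ has a zero.*

(b) *Suppose that (10) has no solution. If $\sigma$ is admissible, then $\chi(\sigma)\Theta_\sigma>0$ on $\mathbb R$. Otherwise there are $u_0>0$ and $i\in I$ such that $\xi_\sigma(u_0)\ge0$, $\xi_{\sigma,i}(u_0)=0$ and $\chi(\sigma\triangle\{i\})=\chi(\sigma)$.*

**Proof.** (a): The function $EZ_\sigma$ is $O(\varepsilon)$-Lipschitz, so the first block gives the rates. The second block then shows that each $h_{\sigma,\gamma}$ is $100m$-Lipschitz. Hence $\kappa H_\sigma$ is $\frac14$-Lipschitz and $y_\sigma(u)-u$ is $(\frac12+O(\varepsilon))$-Lipschitz.

(b): The curve $Z_\sigma(u)$ differs from a fixed curve of Lemma 5 by $O(1+\|v\|+\varepsilon|u|)$. So $\Theta_\sigma(u)$ has the sign $\chi(\sigma)$ for large $|u|$. If $\sigma$ is admissible, then $\xi_\sigma\ge0$ everywhere by (a), and $\Theta_\sigma$ cannot vanish.

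Otherwise let $u_0$ be the least positive number with $\xi_\sigma(u_0)\ge0$. Some coordinate $i$ vanishes there, so $Z_\sigma(u_0)=Z_{\sigma\triangle\{i\}}(u_0)$ by uniqueness. On both curves $\xi\ge0$ for $u\ge u_0$. Neither $\Theta$ vanishes on that half-line and they agree at $u_0$, so their signs at infinity agree. □

The next lemma is the core of the proof. It makes no assumption on $v$.

**Lemma 7 (Basic Lemma).** *If $\varepsilon$ is small and (10) has no solution, then there are $r\in\mathbb R$ and*

$$a=O(\varepsilon),\qquad C'=C+O(\varepsilon),\qquad p'=p+O(\varepsilon\|v\|)$$

*such that $p'_j\ge\mu\|p'\|>0$ for all $j\in J$, and the function*

$$f'(\sigma):=r+\langle a,D_\sigma(\mathrm{Id}-C'D_\sigma)^{-1}p'\rangle$$

*is positive on red tests and negative on blue tests.*

**Proof.** *Step 1: a common scale.* Write $\xi^\sigma:=\xi_\sigma(0)$ and $\rho:=\max_\sigma\|\xi^\sigma\|$. Subtracting the second and third blocks for two sheets $\sigma,\sigma'$ gives

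$$Z_\sigma(0)-Z_{\sigma'}(0)=O(\rho). \tag{11}$$

If $\rho=0$, all sheets are admissible and share the value $\Theta_\sigma(0)$, contrary to Lemma 6(b). So $\rho>0$. Put $\tilde p:=\xi^\emptyset$. The first block and (11) give

$$(\mathrm{Id}-CD_\sigma)\xi^\sigma=\tilde p+O(\varepsilon\rho)\qquad\forall\sigma. \tag{12}$$

By (7) and Lemma 6(b), the sheet $I$ is admissible. Thus $\xi^I\ge0$, and (12) yields

$$\tilde p_j\ge\eta\xi^I_\alpha-O(\varepsilon\rho)\quad(j\ne\alpha),\qquad \tilde p_\alpha=\xi^I_\alpha-\eta\sum_{j\ne\alpha}\xi_j^I+O(\varepsilon\rho). \tag{13}$$

We claim that $\tilde p_\alpha\ge-O(\varepsilon\rho)$. This is clear if $\emptyset$ is admissible. If it is not, take $u_0$ and $i$ from Lemma 6(b). By (7), $i\ne\alpha$. Lemma 6(a) and (13) give $u_0\le-2\tilde p_i\le O(\varepsilon\rho)$, and then $\tilde p_\alpha\ge-2u_0$. This proves the claim.

It follows from (13) that $\|\xi^I\|=O(\xi^I_\alpha+\varepsilon\rho)$. By (12), $\rho=O(\|\xi^I\|+\varepsilon\rho)$. Therefore

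$$\xi^I_\alpha\ge\mu\rho. \tag{14}$$

*Step 2: the tests are admissible.* Let $\alpha\notin\sigma$. For $j\notin A+\alpha$, equation (12) gives

$$\xi_j^\sigma=\tilde p_j+O(\varepsilon\rho)=\xi^I_j+\eta\xi^I_\alpha+O(\varepsilon\rho).$$

For $i\in A$ it gives

$$\xi_i^\sigma\ge\tilde p_i-\eta\sum_{j\in B}W_{ij}(\xi^I_j+\eta\xi^I_\alpha)-O(\varepsilon\rho)\ge\xi_i^I+\eta(1-2m\eta)\xi^I_\alpha-O(\varepsilon\rho).$$

By (14), $\xi_j^\sigma\ge\mu\rho$ for all $j\neq\alpha$. Finally,

$$\xi_\alpha^\sigma=\tilde p_\alpha+\eta\sum_{j\in\sigma}\xi_j^\sigma+O(\varepsilon\rho),$$

which is positive if $\sigma\ne\emptyset$. Hence every nonempty sheet not containing $\alpha$ is admissible.

*Step 3: the gates are inactive on red tests.* Let $\sigma$ be a red test and $\sigma':=\sigma+\beta$, which is blue. Both sheets are admissible. By (12), the vector $\xi^{\sigma'}-\xi^\sigma$ equals $\eta\xi_\beta^\sigma$ in coordinate $\alpha$ and zero elsewhere, up to $O(\varepsilon\rho)$.

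In passing from $Z_\sigma(0)$ to $Z_{\sigma'}(0)$, the variable $s_\beta^+$ increases from $0$ to $\xi^{\sigma'}_\beta$, and $s_\beta^-$ decreases. By (G2), for every gate,

$$h_{\sigma',\gamma}(0)-h_{\sigma,\gamma}(0)\ge(1-40\eta)\xi_\beta^\sigma-O(\varepsilon\rho)\ge\mu\rho. \tag{15}$$

Let $u_*$ be a zero of $y_{\sigma'}$. Lemma 6 and (11) give

$$\begin{aligned}
0&>\Theta_{\sigma'}(u_*)-\Theta_\sigma(0)\\
&\ge|u_*|+|y_\sigma(0)|+\kappa H_{\sigma'}(u_*)-\kappa H_\sigma(0)-O(\varepsilon)(\rho+|u_*|)\\
&\ge|y_\sigma(0)|+\kappa\big(H_{\sigma'}(0)-H_\sigma(0)\big)-O(\varepsilon\rho).
\end{aligned}$$

By (15), $H_{\sigma'}(0)-H_\sigma(0)$ is nonnegative, and it is at least $\mu\rho$ if some $h_{\sigma,\gamma}(0)\ge0$. We conclude that

$$H_\sigma(0)=0,\qquad y_\sigma(0)=O(\varepsilon\rho). \tag{16}$$

*Step 4: elimination.* Regard the first two blocks of (10) as linear equations in $Z$. For $E=0$, their coefficient matrix with respect to $(s^-,h^-)$ is block triangular with diagonal blocks $\mathrm{Id}$ and $-\mathrm{Id}$. So for small $\varepsilon$ we can solve for $(s^-,h^-)$ and substitute in the last equation. This gives

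$$\begin{aligned}
s^++s^-&=p'+C's^++|u|e+O(\varepsilon)(|u|+|y|+H),\\
\Theta&=r+\langle a,s^+\rangle+(1+\kappa/2)|u|-|y|+\kappa H+O(\varepsilon)(|u|+|y|+H).
\end{aligned} \tag{17}$$

Here $p',C',a$ have the stated sizes. Together with $r$, they are independent of $\sigma$ and $u$.

The first line gives $\xi_\sigma(u)=(\mathrm{Id}-C'D_\sigma)^{-1}p'+O(|u|+|y|+H)$. Since $a=O(\varepsilon)$, along every curve we have

$$\Theta_\sigma=f'(\sigma)+(1+\kappa/2)|u|-|y|+\kappa H+O(\varepsilon)(|u|+|y|+H).$$

For a red test, evaluate this at $u=0$. By (16), $0<\Theta_\sigma(0)\le f'(\sigma)$. For a blue test, evaluate it at a zero $u_*$ of $y_\sigma$. This gives $0>\Theta_\sigma(u_*)\ge f'(\sigma)$.

Finally, apply the first line of (17) to a red test at $u=0$. With (12) and (16) it gives $p'=\tilde p+O(\varepsilon\rho)$. The bound on $p'_j$ follows from (13) and (14). □

## 4. Existence and nonexistence results

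Let $\pi(q)\in\mathbb R^{k+1}$ consist of the $B$-coordinates of the first block of $K_-q$.

**Proposition 8.** *Let $\theta\in[1,2]^d$. Then $M(\theta)\in\mathbf Q$. If $q\in\mathcal U(M(\theta))$, then $\pi(q)=\lambda(1,\zeta)$ for some $\lambda\ge0$ and $\zeta\in V_\theta$.*

**Proof.** Suppose that (10) has no solution with $\varepsilon=0$. Then $a=0$ in the Basic Lemma, so $f'$ is constant and cannot take both signs. Hence $M(\theta)\in\mathbf Q$.

Now let $q\in\mathcal U(M(\theta))$, and let $p$ be the first block of $K_-q$. Apply the Basic Lemma along a sequence given by (9). Along this sequence $p'\to p$ and $C'\to C$. The vector $(r/\|p'\|,a_J)$ is nonzero, because $f'$ does not vanish on tests; let $\lambda'$ be its norm. After passing to a subsequence,

$$p'/\|p'\|\to\bar p,\qquad (r/\|p'\|,a_J)/\lambda'\to(\bar r,\bar a)\neq0.$$

Here $\bar p_J>0$ and $p=\|p\|\,\bar p$.

By (8), on subsets of $J$ the functions $f'/(\lambda'\|p'\|)$ converge to the function $f$ built from $\bar r,\bar a,\bar p$ and $W(\theta)$. So $f\ge0$ on red tests and $f\le0$ on blue tests. By Lemma 3(a), inequalities (1)–(3) hold.

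If $\bar r$ and $\bar a_{J_0}$ vanished, the same lemma would give $\bar a_j\bar p_j=0$ on $J$. Then $(\bar r,\bar a)=0$, which is false. Hence Lemma 2(a) shows that $\bar p_B$ is a positive multiple of $(1,\zeta)$ with $\zeta\in V_\theta$. □

**Proposition 9.** *If $\zeta\in V_\theta$, then $\pi(q)=(1,\zeta)$ for some $q\in\mathcal U(M(\theta))$.*

**Proof.** Let $p_B=(1,\zeta)$ and $p_j=1$ for $j\in I\setminus B$. Take $W$ near $W(\theta)$, $r=-1$ and $a_{J_0}$ from Lemma 2(b). Use the mapping $F$ belonging to $W$, and the curves of Lemma 5. Put

$$\ell_\sigma(u):=r+\langle a,D_\sigma\xi_\sigma(u)\rangle .$$

By Lemma 3(b) and (8), we can extend $a$ to $J$ so that $\chi(\sigma)\ell_\sigma(0)>0$ on all tests. This also holds for $\sigma=\emptyset$, as $r<0$. Next choose $a_\alpha$ so large that it holds for $I-\beta$. Then choose $a_\beta$ so negative that it holds for every listed sheet containing $\beta$. It now holds for all listed sheets.

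Each $\ell_\sigma$ is Lipschitz. By Lemma 5, for all sufficiently small $\varepsilon>0$,

$$\chi(\sigma)\big(\Theta_\sigma(u)+\varepsilon\ell_\sigma(u)\big)>0\qquad\forall\sigma,u.$$

Therefore the system

$$F_1=p,\qquad F_2=b,\qquad F_3=0,\qquad F_4+\varepsilon\langle a,s^+\rangle=-\varepsilon r$$

has no solution. Let $W\to W(\theta)$, choosing $\varepsilon$ so that $\varepsilon(1+\|a\|)\to0$. The vectors $b$ converge, and (9) gives the assertion. □

The set $\mathcal U(M)$ is a closed cone, and all the data of Section 2 are computable in polynomial time. We have thus proved our main result.

**Theorem 10.** *Given $\mathcal G$ and $d$, one can construct in time polynomial in $|\mathcal G|$*

- *an order $n=O(|\mathcal G|^2)$,*
- *a rational affine map $\theta\mapsto M(\theta)\in\mathbb R^{n\times n}$,*
- *a rational linear map $\pi:\mathbb R^n\to\mathbb R^{k+1}$,*

*such that, for every $\theta\in[1,2]^d$, the matrix $M(\theta)$ is a nondegenerate Q-matrix and*

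$$\pi\big(\mathcal U(M(\theta))\big)=\{\lambda(1,\zeta):\ \lambda\ge0,\ \zeta\in V_\theta\}.$$

*In particular, $M(\theta)\in\operatorname{int}(\mathbf Q)$ if and only if $V_\theta=\emptyset$.*

## 5. Stability results

We first record the case of the Gowda–Pang criterion [3] that we need.

**Lemma 11.** *Let $M$ be nondegenerate. The unique solution $0$ of $\mathrm{LCP}(0,M)$ is stable iff $M\in\operatorname{int}(\mathbf Q)$.*

**Proof.** For $M'$ near $M$, the principal submatrices of $M'$ have uniformly bounded inverses. So every solution of $\mathrm{LCP}(q,M')$ is $O(\|q\|)$. Stability therefore amounts to solvability for all $(q,M')$ near $(0,M)$. By homogeneity in $q$, this means $M\in\operatorname{int}(\mathbf Q)$. □

By a *compact semialgebraic set defined over $\mathbb Q$* we mean a bounded finite union of sets, each given by finitely many weak polynomial inequalities with rational coefficients. After a rational affine change of coordinates, such a set lies in $[1,2]^d$.

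**Corollary 12.** *Let $S\subseteq[1,2]^d$ be a compact semialgebraic set defined over $\mathbb Q$.*

(a) *There is a nondegenerate integer Q-matrix $M$ such that a linear image of $\mathcal U(M)$ equals $\{\lambda(1,\theta):\lambda\ge0,\ \theta\in S\}$.*

(b) *There is a rational affine family $M(\theta)$, $\theta\in[1,2]^d$, of nondegenerate Q-matrices such that $0$ is an unstable solution of $\mathrm{LCP}(0,M(\theta))$ exactly when $\theta\in S$.*

**Proof.** Write $S=\{\theta\in[1,2]^d:\max_i\min_jg_{ij}(\theta)\ge0\}$, and introduce a variable for every intermediate value in the evaluation of this expression. Sums and products are quadratic constraints. So is $t=\max(t',t'')$, which says that $t\ge t'$, $t\ge t''$ and $(t-t')(t-t'')=0$. Minima are treated in the same way.

The intermediate values are bounded, so we can rescale them affinely into $[1,2]$ and clear denominators. This gives a system $\mathcal G$ with $V_\theta\ne\emptyset$ iff $\theta\in S$. Theorem 10 and Lemma 11 prove (b).

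For (a), apply Theorem 10 to $\mathcal G$ with no parameters and discard the auxiliary coordinates. Multiplying $M$ by a positive integer does not change $\mathcal U(M)$. □

Taking $S$ to be a disc shows that $\mathcal U(M)$ need not be a finite union of polyhedra, although the solution mapping $q\mapsto\mathrm{SOL}(q,M)$ is always polyhedral.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\mathbb R$ consists of their complements [15].

**Corollary 13.** *It is $\forall\mathbb R$-hard to decide whether $0$ is a stable solution of $\mathrm{LCP}(0,M)$, even for integer matrices $M$ promised to be nondegenerate Q-matrices. Under the same promise, membership in $\operatorname{int}(\mathbf Q)\cap\mathbf R_0$ is $\forall\mathbb R$-hard.*

**Proof.** The problem ETR-INV asks whether a system of equations of the forms $t=1$, $t+t'=t''$ and $tt'=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [13].

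The substitution $t=(3\zeta-2)/2$ turns an instance into a system $\mathcal G$ of polynomial size. Apply Theorem 10 with $d=0$, clear denominators, and use Lemma 11. The solution $0$ is stable iff the instance is infeasible. □

Thus stability has no test in the polynomial hierarchy unless that hierarchy contains $\exists\mathbb R$. On the other hand, Definition 1 is a real sentence with a fixed number of quantifier blocks, so stability is decidable in polynomial space [16]. We do not determine the exact complexity class. The next obstruction needs no complexity assumption.

**Corollary 14.** *There is $c>0$ such that the following holds for infinitely many $n$. Suppose that, among nondegenerate Q-matrices of order $n$, membership in $\operatorname{int}(\mathbf Q)$ is determined by the signs of finitely many real polynomials in the entries. Then one of these polynomials has degree at least $2^{c\sqrt n}$.*

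**Proof.** Use $k+1$ variables with the equations $\zeta_{j+1}-1=(\zeta_j-1)^2$, and take the first and last variables as the parameters $\theta_1,\theta_2$. Theorem 10 gives a family of order $n$, with $k\le n=O(k^2)$. It leaves $\operatorname{int}(\mathbf Q)$ exactly on the curve

$$\theta_2-1=(\theta_1-1)^{2^k}.$$

Restrict the given polynomials to this family, and discard those that vanish identically. The curve is irreducible of degree $2^k$. If all the degrees were smaller than $2^k$, each remaining polynomial would have only finitely many zeros on it. All signs would then be constant near some point of the curve in $(1,2)^2$. But membership in $\operatorname{int}(\mathbf Q)$ is not constant near such a point. □

**Remark 15.** For $\mathbf Q$ itself, degree $n^2$ suffices. A matrix is in $\mathbf Q$ iff its nonsingular complementary cones cover $\mathbb R^n$. The cone of a nonsingular complementary matrix $G$ is given by $\det(G)\operatorname{adj}(G)q\ge0$. Covering therefore depends only on the signs of the numbers $\det G$ and on the oriented matroid of the rows of all the matrices $\operatorname{adj}G$. The latter is fixed by the signs of their $n\times n$ minors. So the exponential degree in Corollary 14 is caused by passing to the interior.

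We finish by showing that stability depends on the class of perturbations allowed.

**Corollary 16.** (a) *There is a nondegenerate $M\in\operatorname{int}(\mathbf Q)$ such that $\begin{pmatrix}M&0\\0&1\end{pmatrix}\notin\operatorname{int}(\mathbf Q)$.*

(b) *There are a nondegenerate $M\in\operatorname{int}(\mathbf Q)$, vectors $q^\varepsilon\to0$, and continuous, piecewise linear, positively homogeneous mappings $\Phi^\varepsilon$ with the following properties. The $\Phi^\varepsilon$ converge to $x\mapsto Mx$ uniformly on bounded sets, and no $x\ge0$ satisfies*

$$\Phi^\varepsilon(x)+q^\varepsilon\ge0,\qquad\langle\Phi^\varepsilon(x)+q^\varepsilon,x\rangle=0.$$

**Proof.** Apply Theorem 10 with $d=0$ and $V=\emptyset$, so that $M\in\operatorname{int}(\mathbf Q)$. Take $p=e$ and $b$ as in Lemma 5. Every solution of $(F_1,F_2,F_3)=(p,b,0)$ lies on one of the curves of that lemma. On these curves $F_4\le0$ for blue sheets and $F_4\ge0$ for all others.

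(a): For each blue sheet $\sigma$, introduce a variable $t_\sigma$. Replace the last equation by

$$t_\sigma+\varepsilon\Big(\sum_{i\in\sigma}s_i^-+\sum_{i\notin\sigma}s_i^+\Big)=\frac\varepsilon2\quad(\sigma\text{ blue}),\qquad F_4-\varepsilon\sum_\sigma t_\sigma^+=-\frac{\varepsilon^2}4 .$$

Since $\xi\ge\frac12e$, we have $t_\sigma^+=\varepsilon/2$ on the sheet $\sigma$ and $t_\sigma^+=0$ on all other sheets. The last equation thus requires $F_4>0$ on blue sheets and $F_4<0$ on the others. So there is no solution.

As $\varepsilon\to0$, the matrix of the corresponding complementarity problem tends to $M\oplus\mathrm{Id}_l$, where $l$ is the number of blue sheets. Hence $M\oplus\mathrm{Id}_l\notin\operatorname{int}(\mathbf Q)$. Let $j\ge1$ be the least integer with $M\oplus\mathrm{Id}_j\notin\operatorname{int}(\mathbf Q)$. Then $M\oplus\mathrm{Id}_{j-1}$ is the required matrix.

(b): Consider the polyhedral cones

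$$Y_\sigma:=\{t\in\mathbb R^I_+:\ t_i=0\ \ \forall i\notin\sigma,\quad t_i\le6t_j\ \ \forall i,j\in\sigma\}.$$

Let $\psi$ be the distance, in the maximum norm, to the union of the $Y_\sigma$ over blue $\sigma$. It is continuous, piecewise linear and positively homogeneous.

By Lemma 5, $\psi(s^+)=0$ on blue sheets. Any other sheet $\sigma'$ is nonempty, and on it $\psi(s^+)\ge\frac1{14}$. To see this, let $t\in Y_\sigma$ with $\sigma$ blue, and put $\lambda=\|s^+-t\|$. If $\sigma'\not\subseteq\sigma$, then $\lambda\ge\frac12$. If $\sigma'\subsetneq\sigma$, then some coordinate of $t$ indexed by $\sigma$ is at most $\lambda$. Hence $\|t\|\le6\lambda$ and $\frac12\le7\lambda$.

It follows that $F_4+\varepsilon\psi(s^+)=\varepsilon/20$ fails on every sheet. In the variable $x=z^+$, the resulting system is the complementarity problem for

$$\Phi^\varepsilon(x)=Mx-\varepsilon\psi(x_I)K_-^{-1}e_n,$$

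where $e_n$ is the last unit vector. Its right-hand side stays bounded as $\varepsilon\to0$. Multiplying that right-hand side by $\varepsilon$ preserves unsolvability and gives $q^\varepsilon$. □

**Remark 17.** For the matrix in part (b), the solution $0$ of $\mathrm{LCP}(0,M)$ is stable in the sense of Ha. It is not stable in the sense of [4, Definition 31] when the mapping may vary among all polyhedral mappings that are homogeneous of degree one. The two notions therefore differ already at linear problems. Part (a) is reminiscent of the effect of duplicate strategies on essential equilibria of games, studied in [17].
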